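# Understanding Scaling Laws through the Quantization of Token Embeddings: Statistical and Approximation Theory for Transformers of Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaling exponents of transformer language models have been predicted from the intrinsic dimension of their token embeddings. Existing theorems do not explain this, because they concern the dimension of the entire input sequence. We prove scaling laws governed by the embeddings of single tokens. Let $\delta_k^2$ be the $k$-means distortion of these embeddings in a transformer with Lipschitz components. We show that the transformer can be replaced by one with $\tilde O(K)$ nonzero parameters, at a squared error of order $K^{-1}(1+\sum_{k\le K}\delta_k^2)$. This requires no assumption on the data. The new size is independent of the original width, and at fixed Lipschitz bounds it depends only polylogarithmically on depth, number of heads and context length. We derive generalization bounds for cross-entropy, and lower bounds in a neighborhood of every transformer. When $\delta_k\asymp k^{-1/d}$ with $d\ge2$, the bounds match and give the exponents $\alpha_N=2/d$ and $\alpha_D=2/(2+d)$. The manifold and Zipf explanations of scaling laws are both special cases. Under a standard hardness assumption, $d$ guarantees no positive compute exponent.

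## 1 Introduction

The excess loss of a transformer language model decreases like a power $N^{-\alpha_N}$ of its size and a power $n^{-\alpha_D}$ of the amount of training data (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation is geometric. Havrilla and Liao (2024) proved that transformers learn Lipschitz functions on a $d$-dimensional manifold with exponents
$$\alpha_N=\frac2d,\qquad \alpha_D=\frac2{2+d}.\tag{1}$$
They also found that the second formula predicts the measured data exponents of language models to within $0.02$.

Their theorem and their experiment use different quantities for $d$. In the theorem it is the dimension of the whole input, which for a language model is a context of about a thousand tokens. In the experiment, as in Sharma and Kaplan (2020), it is the dimension of the cloud of *single token embeddings* inside a trained network. The first can exceed the second by a factor as large as the context length.

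It is not evident that the second quantity should enter (1) at all. The embeddings are produced by a large network that the learner does not know. Attention acts on pairs of tokens, which suggests dimension $2d$. Moreover, there are finitely many contexts, so the embeddings have dimension zero in every asymptotic sense (Schulte and Rügamer, 2026).

This paper proves (1) for the token-level quantity. Take any reference transformer $T$, such as a large pretrained model, and record the embedding of a random token of a random document. Let $\delta_k^2$ be the mean squared error of the best codebook of $k$ vectors, in the worst layer. Our upper bounds are stated through
$$\Phi(K)=\frac1K\Big(1+\sum_{k=1}^K\delta_k^2\Big).\tag{2}$$
In the following summary, the vocabulary and the Lipschitz bounds are fixed.

**Statistical Theory:** Theorem 1 concerns the minimizer $\hat S_n$ of the cross-entropy on $n$ documents, over transformers of size $\tilde O(K)$. Its excess loss $\mathcal E$ satisfies
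$$\mathbb E\,\mathcal E(\hat S_n)\lesssim \mathcal E(T)+\Phi(K)+\tilde O(K/n).$$
The learner has no access to $T$ or to its embeddings.

**Approximation Theory:** Theorem 2 compresses $T$ to size $\tilde O(K)$ with squared error $O(\Phi(K))$. Tabulating $T$ on a codebook would take $K^2$ entries for every attention head. Two multilevel constructions reduce this to $\tilde O(K)$ entries for the entire network.

**Neural Scaling Laws and the Token Dimension:** Theorem 3 gives lower bounds near every $T$, in terms of the drop in distortion between $K$ and $2K$ centers. For a power law $\delta_k\asymp k^{-1/d}$ with $d\geq2$, the upper and lower bounds both yield (1). The power law is needed only over a finite range of $k$.

Our contributions are:

- A compression theorem for softmax transformers of arbitrary width and depth, valid for every data distribution.
- Matching model and data exponents for next-token cross-entropy, determined by the largest token dimension over the layers.
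- A generalization bound in terms of a trained model's own embeddings, valid for every training algorithm.
- Counterexamples showing that $d\ge2$ and dot-product scores are needed, and a conditional negative answer for the compute exponent.

Section 2 states the theory and Section 3 derives the scaling laws. Section 4 reviews related work and Section 5 concludes. Proofs are in the appendices.

## 2 Generalization and Approximation Theory from Token Embeddings

### 2.1 Transformer Neural Networks

A *document* is a sequence $x=(x_1,\dots,x_l)$ with $x_i\in\mathbb R^D$ and $\|x_i\|_1\le1$. For example, $x_i$ may be the average of one-hot codes for a token and its position. The vocabulary has size $V\ge2$.

**Definition 1 (Transformer).** A transformer of width $p$ and depth $L$ computes token embeddings $h_i^t\in\mathbb R^p$ and logits $T(x)_i\in\mathbb R^V$ by
$$h_i^0=Ex_i,\qquad h^t=h^{t-1}+\sum_{a\in A_t}w_aG_a(h^{t-1}),\qquad T(x)_i=g(h_i^L).$$
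Here $A_1,\dots,A_L$ are disjoint nonempty sets of *units*, and $w_a>0$. A unit is either feed-forward, with $G_a(h)_i=\mathsf v_a(h_i)$, or a causal attention head,
$$G_a(h)_i=\frac{\sum_{i'\le i}\exp\langle \mathsf q_a(h_i),\mathsf k_a(h_{i'})\rangle\,\mathsf v_a(h_{i'})}{\sum_{i'\le i}\exp\langle \mathsf q_a(h_i),\mathsf k_a(h_{i'})\rangle}.$$
Queries and keys may have any dimension.

We call a map *$B$-regular* if it is $B$-Lipschitz and its values have norm at most $B$. Norms are Euclidean, except that logits carry the maximum norm.

**Definition 2 (Transformer Classes).** Let $W,B\ge1$.

- The *reference class* $\mathcal F(W,B,U)$ consists of transformers of any width with at most $U$ units and $\sum_aw_a\le W$. The columns of $E$ have norm at most $B$, each $\mathsf v_a$ is $1$-regular, and $\mathsf q_a,\mathsf k_a,g$ are $B$-regular.
- The *standard class* $\mathcal T(N)$ consists of transformers with $w_a=1$, ReLU networks as feed-forward units, and linear query, key, value and output maps. There are at most $N$ matrices, each with at most $N$ rows and columns. At most $N$ weights and biases are nonzero, and each is a ratio of integers of magnitude at most $N^4$. The subclass with logits always in $[-B,B]$ is $\mathcal T(N,B)$.

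Listing the architecture and the nonzero entries shows that
$$\log|\mathcal T(N)|=O(N\log N).\tag{3}$$

Regularity need only hold on the inputs that a map can receive. Kirszbraun's theorem, applied coordinatewise for $g$, and projection onto a ball then extend it to $\mathbb R^p$. Hence the reference class covers linear attention maps, stabilized layer normalization, and feed-forward networks of arbitrary size.

Throughout, $C$ and $c$ are positive constants depending only on $W$ and $B$, unless stated otherwise. The notation $\tilde O$ also hides powers of logarithms of $K,l,U,D,V,N,n$. Nothing depends on the width $p$.

### 2.2 Assumptions

Let $(X,Y)\sim P$, where $X\sim Q$ is a document and $Y\in\{1,\dots,V\}^l$. In language modeling, $x_{i+1}$ encodes $y_i$. A causal predictor $S$ has loss
$$\ell_S(x,y)=-\frac1l\sum_{i=1}^l\log\operatorname{softmax}(S(x)_i)_{y_i}.$$
Write $\mathcal L(S)$ for its mean and $\mathcal L_n(S)$ for its average over $n$ independent samples. The excess loss is $\mathcal E(S)=\mathcal L(S)-\mathcal L(S^*)$, where $S^*$ gives the true law of $y_i$ conditional on $x_{\le i}$. We also write
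$$\|S-T\|_Q^2=\mathbb E\,\frac1l\sum_{i=1}^l\|S(X)_i-T(X)_i\|_\infty^2.$$

**Definition 3 (Token Distortion).** Let $\nu_t$ be the law of $h_I^t(X)$, where $I$ is an independent uniform position. Set
$$\delta_k(\nu_t)^2=\min_{|\mathcal C|\le k}\int\operatorname{dist}(h,\mathcal C)^2\,d\nu_t,\qquad 
\delta_k^2=\min_{|\mathcal C|\le k}\ \max_{0\le t\le L}\int\operatorname{dist}(h,\mathcal C)^2\,d\nu_t,$$
and define $\Phi$ by (2).

All embeddings lie in the ball of radius $B+W$, so the minima are attained in that ball.

**Assumption 1 (Source).** The logits of $S^*$ can be chosen in $[-B,B]$.

**Assumption 2 (Token dimension).** $\delta_k\le Mk^{-1/d}$ for $1\le k\le K_*$.

Assumption 2 is a finite-range version of quantization dimension (Graf and Luschgy, 2000). It is used only to read off exponents in Section 3.

### 2.3 Transformer Generalization Theory

Let $N(K)=\tilde O(VK+D)$ be the size given by Theorem 2 below.

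**Theorem 1.** *Suppose Assumption 1 holds, and let $\hat S_n$ minimize $\mathcal L_n$ over $\mathcal T(N(K),B)$. Then for every $T\in\mathcal F(W,B,U)$,*
$$\mathbb E\,\mathcal E(\hat S_n)\le6\,\mathcal E(T)+C\,\Phi(K)+\tilde O\Big(\frac{VK+D}n\Big).$$

Theorem 1 is proved in Appendix C. Tokens within a document may be arbitrarily dependent.

### 2.4 Transformer Approximation Theory

**Theorem 2.** *For each $K\ge1$ there is $N(K)=\tilde O(VK+D)$, depending only on $K,V,D,l,U,W,B$, with the following property. For every $T\in\mathcal F(W,B,U)$ and every distribution $Q$ on documents, some $S\in\mathcal T(N(K),B)$ satisfies*
$$\|S-T\|_Q^2\le C\,\Phi(K).$$
*Only $\tilde O(K)$ of its parameters lie outside the input and output matrices.*

Theorem 2 is proved in Appendix B. The network $S$ carries a random projection of each embedding. From this projection it finds nearby codewords in codebooks of sizes $1,2,4,\dots,K$.

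Two costs must then be reduced. The first is the table of attention scores, which has one entry for each pair of codewords. We give long query and key vectors to the few coarse codewords, and short ones to the many fine corrections. The key lemma makes this precise.

**Lemma 1 (Multilevel Scores).** *Let $0\le j\le J$, let $\mathcal C_r\subset\mathbb R^p$ have at most $2^r$ points for $0\le r\le j$, and let $\mathsf q,\mathsf k$ be $B$-regular. There are matrices $\mathbf Q,\mathbf K$, with columns indexed by the codewords of all levels, having $O(2^j(J+1)^3)$ rows and $O(2^j(J+1)^4)$ nonzero entries. The entries have magnitude at most $2B$, each row involves only one level, and the following holds.*

*Let $\lambda=(\lambda^0,\dots,\lambda^j)$, where $\lambda^r$ is a probability vector on $\mathcal C_r$ supported within distance $\rho_r$ of a point $h$. Put*
$$\sigma^2=2^{-j-1}+\sum_{r=0}^j2^{r-j}\rho_r^2,$$
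*and let $\lambda',h',\sigma'$ be related in the same way. Then*
$$|\langle\mathbf Q\lambda,\mathbf K\lambda'\rangle|\le3B^2,\qquad|\langle\mathbf Q\lambda,\mathbf K\lambda'\rangle-\langle\mathsf q(h),\mathsf k(h')\rangle|\le4B^2(\sigma+\sigma').$$

The second cost is the number of units. We split each unit into corrections between successive codebooks and retain a random subset, keeping expensive corrections less often. The resulting error is a martingale along the depth of the network.

### 2.5 Lower Bounds Near Every Transformer

Fix a law for $x_1$ and rules for drawing $x_{i+1}$ given $(x_{\le i},y_{\le i})$. A transformer $T$ then defines a source $P_T$ by drawing $y_i$ from $\operatorname{softmax}(T(x)_i)$. This includes autoregressive text generation. Write $\mathcal E_T$ for excess loss under $P_T$, and $\delta_k(T)$ for the distortion of $T$ on its own source.

For $T\in\mathcal F(W,B,U)$ and $P=P_T$, let $\mathcal N_K(T)$ be the set of $T'\in\mathcal F(W+1,B+1,U+1)$ such that
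$$\|T'-T\|_Q\le\delta_K(T),\qquad\delta_k(T')\le3\,\delta_k(T)\quad\text{for all }k\le K.$$

**Theorem 3.** *Let $T\in\mathcal F(W,B,U)$, $P=P_T$ and $K\ge64$. For any layer $t$, put $\gamma=(\delta_K(\nu_t)-\delta_{2K}(\nu_t))^2$. There is $c=c(W,B,l)>0$ such that*
$$\sup_{T'\in\mathcal N_K(T)}\ \inf_{S\in\mathcal T(N)}\mathcal E_{T'}(S)\ge c\gamma\qquad\text{whenever }N\log N\le cK.$$
*Moreover, every estimator $\hat S$ based on $n$ documents satisfies*
$$\sup_{T'\in\mathcal N_K(T)}\mathbb E\,\mathcal E_{T'}(\hat S)\ge c\min\{\gamma,K/n\}.$$

Theorem 3 is proved in Appendix D. The hard instances add one feed-forward unit to $T$ and pass its output to the logits.

## 3 Predicting Scaling Laws from Token Embeddings

**Token dimension determines both exponents.** Combining the three theorems gives (1).

**Corollary 1.** *Let $P=P_T$, where $T\in\mathcal F(W,B,U)$ satisfies Assumption 2 with $d\ge2$. Treat $d,M,V,D,l$ as constants. Let $N,n$ be sufficiently large, with $N\log N\le cK_*$ and $n^{d/(2+d)}\le cK_*$. Then, using $\lceil n^{d/(2+d)}\rceil$ centers in Theorem 1,*
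$$\min_{S\in\mathcal T(N)}\mathcal E(S)=\tilde O(N^{-2/d}),\qquad\mathbb E\,\mathcal E(\hat S_n)=\tilde O(n^{-2/(2+d)}).$$
*Suppose also that some layer has $\delta_k(\nu_t)\ge k^{-1/d}/M$ for $k\le K_*$. Then each rate is, up to logarithms, the optimal worst-case rate over $\mathcal N_K(T)$ for a suitable $K$.*

The statements of this section are proved in Appendices C and D.

**Manifolds and Zipf laws are special cases.** If the embeddings have a density bounded above and below on a compact $d$-manifold, then $\delta_k(\nu_t)\asymp k^{-1/d}$.

Suppose instead that they take $s$ bounded, $1$-separated values, with probabilities proportional to $j^{-1-\alpha}$ for some $0<\alpha\le1$. A center can be closer than $1/2$ to at most one value. Hence $\delta_k(\nu_t)^2\asymp k^{-\alpha}$ for $k\le s/2$, and $d=2/\alpha$. We obtain $\alpha_N=\alpha$ and $\alpha_D=\alpha/(1+\alpha)$, the exponents of Hutter (2021) and Michaud et al. (2023). Both cases obey the relation $\alpha_D=\alpha_N/(1+\alpha_N)$ tested by Havrilla and Liao.

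**The layer of largest dimension is the one to measure.** Taking a union of codebooks gives
$$\max_t\delta_k(\nu_t)\le\delta_k\le\max_t\delta_{\lfloor k/(L+1)\rfloor}(\nu_t)\qquad(k>L).$$
Thus $d$ is the maximum of the layerwise dimensions. The final layer alone can mislead. For example, one unit can replace a point $h\in[0,1]^d$ by $(f(h),0,\dots,0)$ for any Lipschitz $f$. The last layer is then one-dimensional, although learning $f$ is a $d$-dimensional problem.

This agrees in direction with the finding of Havrilla and Liao that final-layer estimates generally overpredict $\alpha_D$. Their discrepancy for $\alpha_N$ has the opposite sign, and we do not explain it.

**Generalization for any training algorithm.** The distortion also controls models that are not risk minimizers.

**Theorem 4.** *Let $P$ be arbitrary, let $n\ge V+D$, and let $K$ be the largest power of two not exceeding $n/(V+D)$. With probability at least $1-1/n$, every $T\in\mathcal F(W,B,U)$ satisfies*
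$$|\mathcal L(T)-\mathcal L_n(T)|\le\tilde O\big(\sqrt{\Phi(K)}\big).$$
*Here $\Phi$ is computed for $T$ under the equal mixture of $Q$ and the empirical law of the training documents.*

For token dimension $d\ge2$ and fixed $V,D$, the gap is $\tilde O(n^{-1/d})$ at every width.

**The threshold $d=2$ and the dot product are both needed.**

**Proposition 1.** *Let $s\ge3$ and $0<\pi\le1$, and take $l=V=2$ and $D=2s$. If $N\log N\le cs^2$, there are $Q$ and $T\in\mathcal F(1,2,1)$ with*
$$\delta_k^2\le2\pi\,\mathbf 1\{k\le5s\},\qquad\inf_{S\in\mathcal T(N)}\|S-T\|_Q^2\ge c\pi/s.$$
*If attention scores may be arbitrary $2$-regular functions of two tokens, the lower bound becomes $c\pi$.*

Take $N\asymp s^2/\log s$. For $\pi=1$ and large $s$, the error is of order $\Phi(N)$ up to logarithms, although $\delta_N=0$. So $\Phi(K)$ cannot be replaced by $\delta_K^2+1/K$.

For $\pi=s^{-2/d}$, Assumption 2 holds and the error is at least $N^{-1/2-1/d}$ up to logarithms. This violates (1) for every $d<2$. With general Lipschitz scores the error is at least $N^{-1/d}$ up to logarithms, which is the rate for dimension $2d$.

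**Token dimension does not determine a compute exponent.** Havrilla and Liao ask how intrinsic dimension affects the compute exponent $\alpha_C$. We use the standard *noisy parity hypothesis*. It states that no polynomial-time randomized algorithm recovers every $\omega\in\{0,1\}^l$ with probability $2/3$ from samples $(b,\langle\omega,b\rangle+\xi\bmod2)$. Here $b$ is uniform and $\xi$ is an independent Bernoulli$(1/4)$ bit.

**Proposition 2.** *Assume this hypothesis and let $\alpha>0$. No algorithm, given time $F$, outputs a circuit with expected excess loss at most $\operatorname{poly}(l)F^{-\alpha}$ on every source $P_T$ with $T\in\mathcal F(1,2,1)$, $D=V=2$ and $\delta_k\le2k^{-1/3}$ for all $k$.*

On the same class, Theorems 1 and 2 give $\alpha_N=2/3$ and $\alpha_D=2/5$, with only polylogarithmic dependence on $l$.

## 4 Related Work

The closest work is Havrilla and Liao (2024), which builds on the geometric account of Sharma and Kaplan (2020) and Bahri et al. (2021). Mayaki (2026) develops this approach for mixtures of experts. Ansuini et al. (2019) measured the dimension of representations across layers, and Yu et al. (2026) relate it to generalization. Mabrok (2026) suggests a qualitative link between scaling laws and rate–distortion bounds for embeddings. Brill (2024) obtains the manifold and Zipf exponents within a percolation model of data. Cagnetta et al. (2026) predict data exponents from correlations and entropies of text. Rigorous cross-entropy rates are given by Kong et al. (2026) for a two-factor language model, and by Cao et al. (2026) in terms of the probabilities of contexts.

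For a fixed architecture, one could apply compositional approximation theory (Schmidt-Hieber, 2020; Nakada and Imaizumi, 2020) to each feed-forward block. That argument keeps all attention matrices and pays polynomially for width and depth. It therefore does not describe models much smaller than the reference, which is the range that a scaling law must cover. Other bounds use noise stability (Arora et al., 2018), entrywise or mixed weight norms (Edelman et al., 2022; Trauger and Tewari, 2023), or analyticity (Wang et al., 2026). We are not aware of an earlier compression theorem for transformers in terms of single-token distortion.

Several of our tools are borrowed. Lingle (2024) quantizes keys to accelerate attention. Our allocation across levels follows multilevel Monte Carlo (Giles, 2008). Random omission of residual units is stochastic depth (Huang et al., 2016), and Jacot (2026) samples accuracy levels along a diffusion trajectory. Lemma 2 is a squared-error version of a Voronoi construction of Creutzig et al. (2009). Noisy parities were embedded in sequence models by Sharan et al. (2018), among others.

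## 5 Conclusion

**Conclusion.** The $k$-means curve of single token embeddings bounds the approximation and estimation errors of transformers from above, and locally from below. When this curve is a power law with $d\ge2$, it determines both scaling exponents. This justifies measuring dimension inside a trained model, provided that all layers are measured.

**Limitations and Broader Impact.** Our constants are exponential in a polynomial of $W$ and $e^{B^2}$, so the results concern exponents and not numerical losses. Model size counts nonzero parameters, and rotary position encodings are not covered. Theorem 1 concerns an exact risk minimizer. The lower bounds hold over a neighborhood of $T$; this is necessary, since $T$ itself may have constant output. Nearest-neighbor dimension estimates need not equal quantization dimension for irregular distributions. We report no experiments, and the predictions remain to be tested on language models.

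## A Notation

For a sequence $z=(z_1,\dots,z_l)$ of vectors, put $|z|^2=l^{-1}\sum_i\|z_i\|_1^2$. Linear maps act on sequences token by token. We write $W_t=\sum_{a\in A_t}w_a$, and $\mathbb E_n$ for an average over the training sample. Auxiliary results are collected in Appendices E and F.

## B Proof of the Approximation Theory

### B.1 Proof of Lemma 1

Put $\varepsilon_r=2^{(r-j)/2}/(J+1)$. Consider the $O(4^j)$ vectors
$$\mathsf q(c),\quad\mathsf k(c),\quad\mathsf q(c)-\mathsf q(c'),\quad\mathsf k(c)-\mathsf k(c'),$$
where $c,c'$ range over all codewords. Lemma 4(a) gives a matrix $\Omega_r$ with $O(2^{j-r}(J+1)^3)$ rows such that the bilinear form
$$\beta_r(y,y')=\langle\Omega_ry,\Omega_ry'\rangle-\langle y,y'\rangle$$
is at most $\varepsilon_r\|y\|\|y'\|$ in magnitude on these vectors.

Write $\mathsf q^r=\sum_c\lambda_c^r\mathsf q(c)$ and $\mathsf k^r=\sum_c\lambda_c'^r\mathsf k(c)$, with both equal to zero for $r=-1$. Define
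$$\mathbf Q\lambda=(\Omega_r\mathsf q^r,\ \Omega_r\mathsf q^{r-1})_{r=0}^j,\qquad\mathbf K\lambda'=(\Omega_r\mathsf k^r,\ -\Omega_r\mathsf k^{r-1})_{r=0}^j.$$
Level $r$ contributes $O(2^r\cdot2^{j-r}(J+1)^3)$ entries. Each has magnitude at most $\sqrt{1+\varepsilon_r}\,B\le2B$. This proves the size claims.

By telescoping,
$$\langle\mathbf Q\lambda,\mathbf K\lambda'\rangle=\langle\mathsf q^j,\mathsf k^j\rangle+\sum_{r=0}^j\big[\beta_r(\mathsf q^r,\mathsf k^r)-\beta_r(\mathsf q^{r-1},\mathsf k^{r-1})\big].$$
Since $\sum_r\varepsilon_r\le1$, the magnitude is at most $3B^2$.

The $r$th bracket also equals
$$\beta_r(\mathsf q^r-\mathsf q^{r-1},\mathsf k^r)+\beta_r(\mathsf q^{r-1},\mathsf k^r-\mathsf k^{r-1}).$$
For $r\ge1$, the vector $\mathsf q^r-\mathsf q^{r-1}$ is a convex combination of vectors $\mathsf q(c)-\mathsf q(c')$ of norm at most $B(\rho_r+\rho_{r-1})$. The same holds for keys. With $\rho_{-1}=\rho'_{-1}=1$, every bracket is therefore at most
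$$B^2\varepsilon_r(\rho_r+\rho_{r-1}+\rho_r'+\rho_{r-1}')\le\frac{(1+\sqrt2)B^2}{J+1}(\sigma+\sigma')$$
in magnitude. Finally,
$$|\langle\mathsf q^j,\mathsf k^j\rangle-\langle\mathsf q(h),\mathsf k(h')\rangle|\le B^2(\rho_j+\rho_j')\le B^2(\sigma+\sigma').$$
Summing proves the lemma. ∎

### B.2 Proof of Theorem 2

Since $\Phi$ is nonincreasing, we may assume $K=2^J$. Put $\epsilon=1/K$, $\Lambda=\log_2(4KlUD)$, and
$$N=\lceil C_0(K\Lambda^7+VK+D\Lambda)\rceil$$
for a sufficiently large $C_0=C_0(W,B)$. All tables below are rounded entrywise toward zero, to multiples of $N^{-2}$.

For $0\le j\le J$, let $\mathcal C_j$ attain $\delta_{2^j}$ within the ball of radius $B+W$. For a document $x$, define
$$\Theta_t(x)=\frac1K\Big(1+\sum_{j=0}^J\frac{2^j}l\sum_{i=1}^l\operatorname{dist}(h_i^t,\mathcal C_j)^2\Big).$$
Monotonicity of $\delta_k$ gives $\sum_j2^j\delta_{2^j}^2\le2\sum_{k\le K}\delta_k^2$. Hence
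$$\mathbb E\,\Theta_t(X)\le2\Phi(K)\qquad\text{for every }t.\tag{4}$$

**Step 1: Project the embeddings.** Given a matrix $\Pi\in\mathbb R^{m\times p}$, call $x$ *good* if
$$\tfrac12\|y\|\le\|\Pi y\|_1\le2\|y\|$$
for every column $y$ of $E$ and every vector $y$ of the form
$$c,\qquad\mathsf v_a(c),\qquad h_i^t-c,\qquad\mathsf v_a(h_i^{t-1})-\mathsf v_a(c)\ \ (a\in A_t),$$
with $c\in\bigcup_j\mathcal C_j$. There are at most $D+10KlU$ such vectors.

By Lemma 4(b), a union bound and Fubini's theorem, some $\Pi$ with $m=O(\Lambda)$ makes $X$ good with probability at least $1-1/(2K)$. Fix this $\Pi$. Since a good document exists, the inequalities hold for all listed vectors that do not depend on $x$.

Let $\hat c$, $\hat{\mathsf v}_a(c)$, $\hat E$ and $\hat g(c)$ be the rounded versions of $\Pi c$, $\Pi\mathsf v_a(c)$, $\Pi E$ and $g(c)$. Rounding moves a vector of $\mathbb R^m$ by at most $\epsilon$ in $\ell^1$. Also $\|\hat{\mathsf v}_a(c)\|_1\le2$.

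**Step 2: Find nearby codewords.** Let $\lambda^j$ be the network of Lemma 3 for the points $(\hat c)_{c\in\mathcal C_j}$. Fix a good document, one of its embeddings $h$, and any $z\in\mathbb R^m$. Put $\Delta=\|z-\Pi h\|_1$.

The codeword $c^*$ nearest to $h$ satisfies $\|z-\hat c^*\|_1\le\Delta+2\operatorname{dist}(h,\mathcal C_j)+\epsilon$. If $\lambda_c^j(z)>0$, Lemma 3 then gives
$$\|\Pi(h-c)\|_1\le2\Delta+2\operatorname{dist}(h,\mathcal C_j)+3\epsilon.$$
Thus $\lambda^j(z)$ is supported within distance
$$\rho_j=4\Delta+4\operatorname{dist}(h,\mathcal C_j)+6\epsilon\tag{5}$$
of $h$. This holds for every $z$, so later steps may let $z$ depend on $\Pi$.

**Step 3: Approximate each unit at each level.** We define a map $\hat G_{a,j}$ on sequences in $\mathbb R^m$. The value vector of token $i$ is
$$u_i=\sum_{c\in\mathcal C_j}\lambda_c^j(z_i)\hat{\mathsf v}_a(c).$$
For a feed-forward unit, set $\hat G_{a,j}(z)_i=u_i$. For a head, apply causal attention to these values. Its queries and keys are obtained by applying the rounded matrices of Lemma 1 to $(\lambda^0(z_i),\dots,\lambda^j(z_i))$.

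We claim that for a good document, $a\in A_t$, $h=h^{t-1}$ and every sequence $z$,
$$|\hat G_{a,j}(z)-\Pi G_a(h)|^2\le C\big(|z-\Pi h|^2+2^{J-j}\Theta_{t-1}\big).\tag{6}$$
Let $\sigma_i$ be the quantity in Lemma 1 for token $i$, using the radii (5). Since $\sum_{r\le j}2^{r-j}\le2$ and $\epsilon^2\le2^{-j}$,
$$\frac1l\sum_i\sigma_i^2\le C\big(|z-\Pi h|^2+2^{J-j}\Theta_{t-1}\big).\tag{7}$$
Goodness and (5) give $\|u_i-\Pi\mathsf v_a(h_i)\|_1\le2\rho_j+\epsilon\le3\sigma_i$. This proves (6) for feed-forward units.

For a head, rounding changes each score by $O(BK\Lambda^3N^{-2})\le\epsilon$. So the true and approximate scores both lie in $[-4B^2,4B^2]$. At the pair $(i,i')$ they differ by at most $5B^2(\sigma_i+\sigma_{i'})$.

Along the segment between the two score vectors of row $i$, every softmax weight $\mu_{i'}$ is at most $e^{8B^2}/i$. If the scores move with velocity $\dot s$, differentiation gives $\|\dot\mu\|_1\le2\sum_{i'}\mu_{i'}|\dot s_{i'}|$. Using also $\|u_{i'}\|_1\le2$, we obtain
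$$\|\hat G_{a,j}(z)_i-\Pi G_a(h)_i\|_1\le C\Big(\sigma_i+\frac1i\sum_{i'\le i}\sigma_{i'}\Big).$$
Hardy's inequality states that $\sum_i(i^{-1}\sum_{i'\le i}\sigma_{i'})^2\le4\sum_i\sigma_i^2$. With (7), it proves (6).

Define the corrections $R_{a,j}=\hat G_{a,j}-\hat G_{a,j-1}$, where $\hat G_{a,-1}=0$. Then
$$|R_{a,j}(z)|^2\le C\big(|z-\Pi h|^2+2^{J-j}\Theta_{t-1}\big).\tag{8}$$
For $j\ge1$ this follows from (6). For $j=0$ it follows from $|\hat G_{a,0}|\le2$ and $K\Theta_{t-1}\ge1$.

**Step 4: Sample the corrections.** Put
$$\tau_j=\frac{2^{j-J}}{m(J+1)}.$$
Independently for every $(a,j)$, round $w_a$ at random to a neighboring multiple $\hat w_{a,j}$ of $\tau_j$, without bias. Then
$$\operatorname{Var}\hat w_{a,j}\le w_a\tau_j,\qquad\Pr(\hat w_{a,j}\ne0)\le w_a/\tau_j.$$
Define the network $S$ by
$$z^0=\hat Ex,\qquad z^t=z^{t-1}+\sum_{a\in A_t}\sum_{j=0}^J\hat w_{a,j}R_{a,j}(z^{t-1}),\qquad S(x)_i=\sum_{c\in\mathcal C_J}\lambda_c^J(z_i^L)\hat g(c).$$
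Its logits always lie in $[-B,B]$.

Fix a good document, and let $e_t=\mathbb E_{\hat w}|z^t-\Pi h^t|^2$. Since $\sum_jR_{a,j}=\hat G_{a,J}$,
$$\begin{aligned}z^t-\Pi h^t={}&(z^0-\Pi h^0)+\sum_{s\le t}\sum_{a\in A_s}w_a\big[\hat G_{a,J}(z^{s-1})-\Pi G_a(h^{s-1})\big]\\&+\sum_{s\le t}\sum_{a\in A_s}\sum_j(\hat w_{a,j}-w_a)R_{a,j}(z^{s-1}).\end{aligned}$$
The first term has squared norm at most $\epsilon^2$. By Cauchy–Schwarz and (6), the second has mean squared norm at most $C\sum_{s\le t}W_s(e_{s-1}+\Theta_{s-1})$.

The state $z^{s-1}$ depends only on weights in earlier layers. So the summands of the third term are orthogonal in Euclidean $L^2$. On $\mathbb R^m$ we have $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt m\|\cdot\|_2$. By (8), the third term therefore has mean squared norm at most
$$Cm\sum_{s\le t}W_s\sum_{j=0}^J\tau_j\big(e_{s-1}+2^{J-j}\Theta_{s-1}\big)\le C\sum_{s\le t}W_s(e_{s-1}+\Theta_{s-1}).$$

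Put $\bar\Theta=\Theta_L+\sum_{s\le L}W_s\Theta_{s-1}$. We have shown that $e_t\le C\bar\Theta+C\sum_{s\le t}W_se_{s-1}$. Induction gives
$$e_L\le C\bar\Theta\prod_s(1+CW_s)\le Ce^{CW}\bar\Theta.$$
At the last layer, (5) gives $\|S(x)_i-T(x)_i\|_\infty\le B\rho_J+\epsilon$. Hence the mean squared output error on a good document is at most $C(e_L+\Theta_L)\le C\bar\Theta$. Other documents contribute at most $4B^2/(2K)$ in total. By (4),
$$\mathbb E_{\hat w}\|S-T\|_Q^2\le C\Phi(K).\tag{9}$$

**Step 5: Count the parameters.** Delete all pairs $(a,j)$ with $\hat w_{a,j}=0$, and all layers left empty. Implement each remaining layer by two standard layers.

In the first, for each surviving pair, feed-forward units write $\lambda^0(z_i),\dots,\lambda^j(z_i)$ into unused residual coordinates. In the second, at most two units per pair add $\hat w_{a,j}\hat G_{a,j}$ and $-\hat w_{a,j}\hat G_{a,j-1}$ to $z$. Their queries, keys and values are linear in the new coordinates.

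By Lemmas 1 and 3, a pair at level $j$ needs $O(2^j\Lambda^4)$ parameters, coordinates and matrices. The expected total is at most
$$\sum_{j=0}^J\frac W{\tau_j}\,O(2^j\Lambda^4)=O(WK\Lambda^7).$$
The input matrix costs $mD$. The final copy of $\lambda^J$ costs $O(K\Lambda)$, and the output matrix costs $VK$.

By Markov's inequality, some realization has both size and squared error at most three times their expectations. Its weights have magnitude at most $N$. Their denominators are at most $N^2Km(J+1)\le N^3$. Thus $S\in\mathcal T(N,B)$, and (9) completes the proof. ∎

## C Proof of the Generalization Theory

### C.1 Proof of Theorem 1

Let $S$ be given by Theorem 2. At one position, let $p^*,p_T,p_S$ be the three predictive laws, and let $\eta=\|S(x)_i-T(x)_i\|_\infty$. Lemma 4(c) and Pinsker's inequality give
$$\begin{aligned}\mathrm{KL}(p^*\|p_S)-\mathrm{KL}(p^*\|p_T)&=\mathrm{KL}(p_T\|p_S)+\langle p^*-p_T,\log(p_T/p_S)\rangle\\&\le\eta^2/2+2\eta\sqrt{2\,\mathrm{KL}(p^*\|p_T)}\\&\le\mathrm{KL}(p^*\|p_T)+3\eta^2.\end{aligned}$$
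Averaging, we get
$$\mathcal E(S)\le2\mathcal E(T)+C\Phi(K).\tag{10}$$

For any $S'\in\mathcal T(N,B)$, write $Z=\ell_{S'}-\ell_{S^*}=l^{-1}\sum_iZ_i$, where $Z_i$ is the log-likelihood ratio at position $i$. Then $|Z_i|\le4B$ and $\mathbb Ee^{-Z_i}=1$. For $|z|\le4B$ we have $z^2\le C(e^{-z}-1+z)$. Hence $\mathbb EZ_i^2\le C\,\mathbb EZ_i$, and Jensen's inequality gives $\mathbb EZ^2\le C\mathcal E(S')$.

By Bernstein's inequality and (3), with probability at least $1-1/n$, every such $S'$ satisfies
$$|\mathbb E_nZ-\mathcal E(S')|\le\tfrac12\mathcal E(S')+C\,\frac{N\log N+\log n}n.$$
On this event, $\mathcal E(\hat S_n)\le3\mathcal E(S)+\tilde O(N/n)$. Off it, $\mathcal E(\hat S_n)\le4B$. Now apply (10). ∎

### C.2 Proof of Theorem 4

For all real $u$, we have $e^{u-u^2/2}\le1+u+u^2/2$. So a centered variable $\xi$ satisfies
$$\mathbb E\exp\big(\theta\xi-\tfrac{\theta^2}2(\xi^2+\mathbb E\xi^2)\big)\le1.$$
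Apply this to $\xi=\pm(f-\mathbb Ef)$, multiply over the samples, and use Markov's inequality. For fixed $f$ and $\theta,v>0$, with probability at least $1-2e^{-v}$,
$$|\mathbb E_nf-\mathbb Ef|\le2\theta(\mathbb E_nf^2+\mathbb Ef^2)+\frac v{\theta n}.\tag{11}$$

Write $K=2^J$. Take a union bound over $j\le J$, all differences $f$ of two losses from $\mathcal T(N(2^j),B)$, and all powers of two $\theta\in[c/K,2\sqrt K]$. With probability at least $1-1/n$, (11) holds for all of them with $v=\tilde O((V+D)2^j)$.

On this event, fix any $T$. Apply Theorem 2 to the mixture distribution to obtain $S_j\in\mathcal T(N(2^j),B)$ for each $j\le J$. Let $S_{-1}=0$, whose loss is constant, and put $f_j=\ell_{S_j}-\ell_{S_{j-1}}$.

Cross-entropy is $2$-Lipschitz in the logits. Also, $k\Phi(k)$ is nondecreasing and at least one. Therefore
$$\mathbb E_nf_j^2+\mathbb Ef_j^2\le C2^{-j}K\Phi(K).$$
Choose $\theta$ within a factor two of $2^j/(K\sqrt{\Phi(K)})$. This is allowed because $1/K\le\Phi(K)\le C$. Since $(V+D)K\le n$, inequality (11) gives $|\mathbb E_nf_j-\mathbb Ef_j|\le\tilde O(\sqrt{\Phi(K)})$.

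Sum over $j$. The remaining difference $\ell_T-\ell_{S_J}$ has mean absolute value at most $C\sqrt{\Phi(K)}$ under both $\mathbb E$ and $\mathbb E_n$. ∎

## D Proofs of the Lower Bounds and Scaling Laws

### D.1 Proof of Theorem 3

**Lemma 2.** *Let $\nu$ be a probability measure on the ball of radius $R$, and let $\gamma=(\delta_K(\nu)-\delta_{2K}(\nu))^2>0$. There are at least $K/2$ functions $f:\mathbb R^p\to[0,R]$ that are $1$-Lipschitz, have disjoint sets $\{f>0\}$, and satisfy $\|f\|_{L^2(\nu)}^2\ge\gamma/(128K)$.*

*Proof.* In this proof, distortions and function norms refer to $\nu$. Choose $s\in(K,2K]$ with
$$\delta_{s-1}^2-\delta_s^2\ge\frac{\delta_K^2-\delta_{2K}^2}K\ge\frac{\sqrt\gamma\,\delta_K}K.$$
An optimal codebook $\mathcal C$ for $\delta_s$, chosen in the ball, has exactly $s$ points. Put $\rho=\operatorname{dist}(\cdot,\mathcal C)$ and
$$f_c=\tfrac12\big(\operatorname{dist}(\cdot,\mathcal C\setminus\{c\})-\rho\big),\qquad c\in\mathcal C.$$
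These functions are $1$-Lipschitz with values in $[0,R]$. The function $f_c$ is positive only where $c$ is the unique nearest center. Removing $c$ from the codebook shows that
$$\frac{\sqrt\gamma\,\delta_K}K\le\int\big((\rho+2f_c)^2-\rho^2\big)d\nu\le4\|f_c\|\,\|\rho\mathbf 1_{f_c>0}\|+4\|f_c\|^2.$$
At least half of the centers satisfy $\|\rho\mathbf 1_{f_c>0}\|^2\le2\delta_K^2/K$. If one of them had $\|f_c\|^2<\gamma/(128K)$, the right side would be less than $\sqrt\gamma\,\delta_K/(2K)+\gamma/(32K)$. This is impossible, since $\sqrt\gamma\le\delta_K$. ∎

*Proof of Theorem 3.* Assume $\gamma>0$.

**Step 1: Construct the alternatives.** Take $H=\lceil K/2\rceil$ functions from Lemma 2, with $\nu=\nu_t$ and $R=B+W$. Let
$$0<\eta\le\eta_0=\frac\gamma{256R^2l^2}.$$
Scale each function so that its squared norm is $\eta/H$. The scaling factors are at most $1/(Rl)$.

For $\omega\in\{0,1\}^H$, let $\psi_\omega$ be the sum of the selected functions. This sum equals their maximum, so it is $1$-Lipschitz and takes values in $[0,1/l]$.

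Add one coordinate to the residual stream, which the old units ignore. After layer $t$, insert a unit that writes $\psi_\omega(h_i^t)$ there. Let $\chi\in\{0,1\}^V$ have $\lfloor V/2\rfloor$ ones. Add to the logits $\chi$ times the new coordinate, clipped to $[0,1]$. This gives $T_\omega\in\mathcal F(W+1,B+1,U+1)$ with
$$T_\omega(x)_i=T(x)_i+\psi_\omega(h_i^t)\chi.$$

Each token probability changes by a factor in $[e^{-1/l},e^{1/l}]$. Therefore $e^{-1}\le dP_{T_\omega}/dP_T\le e$. For $k\le K$ we have $\eta\le\gamma\le\delta_k(T)^2$, so the old codebooks give
$$\delta_k(T_\omega)^2\le e\,(\delta_k(T)^2+\eta)\le9\,\delta_k(T)^2.$$
Also $\|T_\omega-T\|_Q^2\le\eta$. Thus $T_\omega\in\mathcal N_K(T)$.

**Step 2: Separate them.** Let $\pi_S(x,i)$ be the probability that a predictor $S$ assigns to $\{\chi=1\}$. The log-odds of $\pi_T$ have magnitude at most $2B+\log2$, and $T_\omega$ shifts them by $\psi_\omega$. Hence
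$$|\pi_{T_\omega}-\pi_{T_{\omega'}}|\ge c|\psi_\omega-\psi_{\omega'}|.$$
Restrict $\omega$ to the code of Lemma 4(d). The functions $\pi_{T_\omega}$ then have pairwise squared distances at least $c\eta$, in $L^2$ of a document from $Q$ and a uniform position.

In this norm, Pinsker's inequality gives $\mathcal E_{T_\omega}(S)\ge(2/e)\|\pi_S-\pi_{T_\omega}\|^2$. So for some $c_1>0$, any predictor has $\mathcal E_{T_\omega}(S)<c_1\eta$ for at most one word $\omega$.

**Step 3: Conclude.** For the first claim, take $\eta=\eta_0$. By (3), $|\mathcal T(N)|<2^{H/8}$ when $N\log N\le cK$. Some word therefore has excess loss at least $c_1\eta_0$ against every member of $\mathcal T(N)$.

For the second claim, the chain rule and Lemma 4(c) give
$$\mathrm{KL}(P_{T_\omega}^{\otimes n}\|P_T^{\otimes n})\le e\,nl\eta/2.$$
Choose $\eta=\min\{\eta_0,c_2K/(nl)\}$ with $c_2$ small enough that this is at most $(H/32)\log2$. Since $H\ge32$, Fano's inequality shows that every estimator of $\omega$ errs with probability at least $1/2$ on some word. Step 2 then gives expected excess loss at least $c_1\eta/2$. ∎

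### D.2 Proof of Corollary 1

Assumption 2 gives $\Phi(K)=\tilde O(K^{-2/d})$ for $K\le K_*$. For the model bound, use (10) with the largest $K$ satisfying $N(K)\le N$. If there is none, $N$ is polylogarithmic and the zero network suffices. For the data bound, use Theorem 1 with $K=\lceil n^{d/(2+d)}\rceil$.

For the lower bounds, choose an integer $b$ with $2^{b/d}\ge2M^2$. If $2^bK_0\le K_*$, then
$$\delta_{K_0}(\nu_t)-\delta_{2^bK_0}(\nu_t)\ge\frac{K_0^{-1/d}}{2M}.$$
One of the $b$ doublings therefore gives $K\in[K_0,2^bK_0)$ with $\gamma\ge cK_0^{-2/d}$. Apply Theorem 3 with $K_0$ a large constant multiple of $N\log N$, or of $n^{d/(2+d)}$.

Every member of $\mathcal N_K(T)$ satisfies Assumption 2 with constants $(3M,K)$. So the upper bounds hold uniformly on the same neighborhood, with $W,B,U$ increased by one. ∎

### D.3 Proof of Proposition 1

Let $E$ be the inclusion of $\mathbb R^{2s}$ in $\mathbb R^{2s+1}$, with standard basis $(\mathbf e_j)$. With probability $\pi$, the document is $(\mathbf e_a,\mathbf e_{s+b})$ for independent uniform $a,b\le s$. Otherwise it is $(0,0)$.

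For $\omega\in\{\pm1\}^{s\times s}$, define one head of weight one by
$$\mathsf k(\mathbf e_a)=\mathbf e_a,\qquad\mathsf v(\mathbf e_a)=\mathbf e_{2s+1},\qquad\mathsf q(\mathbf e_{s+b})=s^{-1/2}\sum_a\omega_{ab}\mathbf e_a.$$
Each map is zero on the other input tokens. The maps have the required regularity on these tokens and extend as in Section 2.1. Let the first logit be the last residual coordinate, clipped to $[0,1]$, and let the second logit be zero.

There are at most $5s+1$ embeddings. They have squared norm at most $2$ and vanish on the zero document. This gives the bound on $\delta_k$.

At the second position, the first logit is $(1+e^{-\omega_{ab}/\sqrt s})^{-1}$. Lemma 4(d) therefore gives at least $2^{s^2/8}$ networks at pairwise squared distance at least $c\pi/s$. By (3), one of them is at squared distance at least $c\pi/(4s)$ from all of $\mathcal T(N)$.

For general scores, assign $\omega_{ab}$ to the pair $(\mathbf e_{s+b},\mathbf e_a)$ and zero to the other pairs. The squared separation becomes $c\pi$. ∎

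### D.4 Proof of Proposition 2

Use the vocabulary $\{0,1\}$. Let $b_1$ be uniform, $b_{i+1}=y_i$, and $x_i=\frac12(i/l,b_i)$. Choose $E$ so that $h_i^0=(i/l,b_i,0)$.

Take one head with zero scores and $\mathsf v(h_i^0)=(0,0,\omega_ib_i/l)$. The last coordinate of $h_l^1$ is then $\langle\omega,b\rangle/l^2$. Set all logits to zero, except the logit of token $1$ at position $l$. That logit is $1/(2l^2)$ if $\langle\omega,b\rangle$ is odd and $-1/(2l^2)$ otherwise.

Both $\mathsf v$ and $g$ are $1$-regular on their finite sets of inputs, so $T\in\mathcal F(1,2,1)$. All embeddings lie in $[0,1]^3$, and a grid gives $\delta_k\le2k^{-1/3}$.

Under $P_T$, the string $b$ is uniform. The label $y_l$ equals its $\omega$-parity with probability $1/2+\beta$, where $1/(10l^2)\le\beta\le1/8$. Noisy parity samples can be converted to this law by additional independent flips, with exponentially small simulation error.

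Suppose that rounding a predictor's last output gives the wrong parity on a fraction $u$ of strings. By Pinsker's inequality, its excess loss is at least $2\beta^2u/l$. The supposed algorithm, run with a suitable $F=\operatorname{poly}(l)$, therefore gives a circuit $f$ with $u\le1/10$, with probability at least $9/10$.

For uniform $b$, the bit $f(b)\oplus f(b\oplus\mathbf e_i)$ then equals $\omega_i$ with probability at least $4/5$. Majority votes recover $\omega$ in polynomial time, contradicting the hypothesis. ∎

## E A Building Block for Codebook Lookup

**Lemma 3 (Soft Nearest Neighbor).** *Let $c_1,\dots,c_s\in\mathbb R^m$ and $\epsilon>0$. A ReLU network with $O(s(m+\log s))$ nonzero parameters computes a probability vector $\lambda(z)$ such that*
$$\lambda_j(z)>0\quad\Longrightarrow\quad\|z-c_j\|_1\le\min_r\|z-c_r\|_1+\epsilon.$$
*Up to sign, its parameters are $1$, $1/\epsilon$ and coordinates of the $c_j$.*

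*Proof.* Compute the distances $d_j=\|z-c_j\|_1$ with $O(sm)$ parameters. Compute their minimum $d_*$ by a binary tree, carrying the $d_j$ along. Put
$$\phi_j=\big(1-(d_j-d_*)/\epsilon\big)_+.$$
Recursive doubling computes all prefix sums $P_j=\sum_{r\le j}\phi_r$ with $O(s\log(2s))$ parameters. Output
$$\lambda_j=(1-P_{j-1})_+-(1-P_j)_+,\qquad P_0=0.$$
These numbers are nonnegative and vanish when $\phi_j=0$. They sum to one because some $\phi_j$ equals one. ∎

## F Other Lemmas

**Lemma 4.**

*(a) For a finite set $\mathcal Y$ of vectors and $0<\varepsilon\le1$, some matrix $\Omega$ with $O(\varepsilon^{-2}\log(2|\mathcal Y|))$ rows satisfies $|\langle\Omega y,\Omega y'\rangle-\langle y,y'\rangle|\le\varepsilon\|y\|\|y'\|$ for all $y,y'\in\mathcal Y$.*

*(b) Let $\Pi$ be $\sqrt{\pi/2}/m$ times a standard Gaussian matrix with $m$ rows. For fixed $y$, the bounds $\frac12\|y\|\le\|\Pi y\|_1\le2\|y\|$ fail with probability at most $2e^{-m/(4\pi)}$.*

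*(c) If two logit vectors differ by at most $\eta$ in maximum norm, their softmax laws satisfy $|\log(p_y/p'_y)|\le2\eta$ and $\mathrm{KL}(p\|p')\le\eta^2/2$.*

*(d) For $H\ge8$, the cube $\{0,1\}^H$ contains at least $2^{H/8}$ words at pairwise Hamming distance at least $H/8$.*

Part (a) is the lemma of Johnson and Lindenstrauss (1984), applied to sums and differences of normalized vectors. Part (b) is Gaussian concentration: for unit $y$, the quantity $\|\Pi y\|_1$ has mean one and is a $\sqrt{\pi/(2m)}$-Lipschitz function of a standard Gaussian vector. For (c), let $f$ be the difference of the logits. Then $\log(p/p')=\log\mathbb E_pe^f-f$, and Hoeffding's lemma bounds its mean. Part (d) is the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9).
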